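# Conserved Matrix Product Operators of the Mixed-Field Ising Chain: Charges, Symmetries, & Eigenstates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exactly conserved matrix product operators (MPOs) of the nearest-neighbor Ising chain whose exchange, transverse and longitudinal couplings are all nonzero. For any fixed bond dimension and a long enough chain, every MPO that commutes with the Hamiltonian is a polynomial in the Hamiltonian and its translation symmetries. The MPO need not be injective, invertible or translation invariant, and the couplings may vary from site to site. Long chains also have no matrix product eigenstates of fixed bond dimension. On the infinite uniform chain, energy is the only quasi-local charge of finite bond dimension, and the infinite-temperature state is the only stationary finitely correlated state. Earlier proofs of non-integrability for this model exclude only charges with strictly local densities. Our threshold length is not explicit, and we do not treat charges of infinite bond dimension.

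## I. Introduction

A hydrodynamic description of a spin chain starts from a list of its conserved quantities, and it is hard to prove such a list complete. Parker, Cao, and Zaletel [1] identified a natural class in which to pose the question. Their *first degree* operators are infinite MPOs with a finite norm per site, and may have exponential tails. With transport coefficients in view, they iterated the Liouvillian $L=[H,\cdot\,]$ on this class for a uniform case of the mixed-field Ising chain,

$$
H=\sum_x\big(J_xZ_xZ_{x+1}+g_xX_x+h_xZ_x\big). \tag{1}
$$

They also asked how products such as $H^2$, and the operator algebra more generally, fit into the theory. Here we use that algebra to compute the kernel of $L$ on MPOs.

Rigorous work on non-integrability has concentrated on strictly local charges. Shiraishi [2] excluded these for the XYZ chain in a field. Chiba [3] did so for the uniform chain (1), allowing densities that cover up to half of the system. The method now reaches large families of models [4, 5], and Ref. [5] raises its extension to quasi-local charges and scar states as open directions.

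MPOs supply many conservation laws that such theorems cannot see. The quasi-local charges behind ballistic spin transport in the XXZ chain have matrix product form [6]. Non-integrable chains can have MPO symmetries [7, 8] and exact matrix product eigenstates [9]. For injective tensors, conservation is equivalent to a local equation [10], and explicit solutions have been found for integrable chains [11]. Excluding solutions is a different task, because the equation must be controlled at every bond dimension.

We carry out this task for (1) with all couplings nonzero. On a chain that is long compared with a threshold depending only on the bond dimension, every conserved MPO has the form

$$
Q=\sum_{k,n}c_{kn}\,T^kH^n , \tag{2}
$$

where $T^k$ runs over the translations that commute with $H$. So there are no further MPO symmetries, invertible or not, and no further commuting transfer matrices with a finite auxiliary space. The same analysis excludes matrix product eigenstates. On the infinite uniform chain it shows that, up to a constant, the conserved first degree operators are the multiples of $H$. To our knowledge, no such classification was previously known for a non-integrable chain.

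The proof follows the fastest front of a growing operator, as in studies of operator growth [12]. Its use of filtered modules is borrowed from the theory of $D$-modules [13]. One step, in Appendix B, adapts the Shiraishi–Chiba argument.

Section II explains the idea, and Section III states the results. Section IV sets up an algebraic language for MPOs. Section V treats the analogue of injective MPOs, and Section VI treats the Jordan structure of general ones. Sections VII and VIII deduce the theorems for finite and infinite chains. The Appendices prove two lemmas used in Section VI.

## II. The Idea of the Proof

We take the couplings real and nonzero. After conjugating by on-site Pauli matrices we may assume

$$
J_x\neq0,\qquad g_x>0,\qquad h_x>0. \tag{3}
$$

Let $\mathcal A$ be the algebra of finitely supported operators on $\mathbb Z$, and let $\mathcal A_I$ consist of those supported in $I$. Let $\tau$ be the shift by one site to the right. The basic commutators are

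$$
LX_y=2iY_y\,(h_y+J_{y-1}Z_{y-1}+J_yZ_{y+1}),\qquad LZ_y=-2ig_yY_y. \tag{4}
$$

**Lemma 1.** *An $L$-invariant subalgebra containing all operators on two adjacent sites is the whole algebra. This holds on finite and infinite chains.*

*Proof.* From sites $y-1$ and $y$, Eq. (4) produces $Z_{y+1}$ and then $Y_{y+1}$. The same works to the left. ∎

An operator thus needs two commutators to advance by one site, so it is useful to count half-sites. Put

$$
e_{2x-1}=X_x,\quad e_{2x}=Z_xZ_{x+1},\qquad \lambda_{2x-1}=g_x,\quad\lambda_{2x}=J_x .
$$

Each $e_j$ anticommutes with $e_{j\pm1}$ and commutes with the other $e$'s. The only $e_j$ that anticommutes with $Z_x$ is $e_{2x-1}$. Define left and right algebras by

$$
\begin{aligned}
\mathcal B_{2x-1}&=\mathcal A_{\le x}, & \mathcal B_{2x}&=\mathcal A_{\le x}\otimes\operatorname{span}\{1,Z_{x+1}\},\\
\mathcal C_{2x-1}&=\mathcal A_{\ge x}, & \mathcal C_{2x}&=\operatorname{span}\{1,Z_x\}\otimes\mathcal A_{>x}.
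\end{aligned}
$$

Then $\mathcal B_j=\mathcal B_{j-1}\oplus e_j\mathcal B_{j-1}$ and $\mathcal C_j=\mathcal C_{j+1}\oplus e_j\mathcal C_{j+1}$, and $\mathcal B_j$ commutes with $\mathcal C_{j+2}$. Moreover,

$$
\begin{aligned}
L\mathcal B_j&\subset\mathcal B_{j+1}, & Le_j&\in2\lambda_{j+1}e_{j+1}e_j+\mathcal B_j,\\
L\mathcal C_j&\subset\mathcal C_{j-1}, & Le_j&\in2\lambda_{j-1}e_{j-1}e_j+\mathcal C_j .
\end{aligned} \tag{5}
$$

The argument runs as follows. An MPO $Q$ of bounded bond dimension satisfies linear relations $\sum_i a_iQb_i=0$ with local $a_i,b_i$. If $Q$ is conserved, applying $L$ to a relation gives another one, whose right end has advanced by half a site. By (5), the advancing end leaves behind a string $e_je_{j+1}e_{j+2}\cdots$. In its interior this string is the spin flip $\prod X$.

Such a string appears on each side of $Q$. For the relation to survive, the two must cancel, so $Q$ must be symmetric under the spin flip. But $H$ is not symmetric. Hence $Q$ must also commute with the longitudinal field on its own, and this turns out to leave only translations.

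This reasoning applies to the simple blocks of an MPO. The powers of $H$ in (2) come from Jordan-type couplings between blocks, which we analyze separately.

## III. Review of MPOs and Statement of Results

### A. Finite chains

An operator $\operatorname{Tr}_{\rm aux}[W^{(1)}\cdots W^{(N)}]$, built from operator-valued matrices of size at most $\chi$, has operator Schmidt rank at most $\chi^2$ between any interval and its complement. We use no other property of MPOs.

**Definition 2.** The **rank** of an operator is the supremum, over finite intervals $I$, of its operator Schmidt rank between $I$ and the complement of $I$.

On $N$ sites, let $T$ be the cyclic shift, so that $Ta=\tau(a)T$. An open chain is a ring with one bond omitted.

**Theorem 3.** *For every $D$ there is an $N_0(D)$ with the following property. Let $H$ be given by (1) and (3) on a ring or open chain of $N\ge N_0(D)$ sites. Let $Q\ne0$ have rank at most $D$ and satisfy $[H,Q]=\omega Q$ for some $\omega\in\mathbb C$. Then $\omega=0$, and $Q$ has the form (2), with the sum restricted to*

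$$
0\le n<D,\qquad 4^{|k|}\le D,\qquad [T^k,H]=0 .
$$

*In particular, on an open chain $Q$ is a polynomial in $H$.*

**Theorem 4.** *For every $D$ there is an $N_1(D)$ such that, for $N\ge N_1(D)$, no eigenvector of such an $H$ has Schmidt rank at most $D$ across every interval.*

The thresholds do not depend on the couplings. All three kinds of coupling are needed in Theorem 3. If $h\equiv0$ then $\prod X$ is conserved, and if $g\equiv0$ or $J\equiv0$ there are conserved on-site operators.

### B. Infinite chains

On $\mathbb Z$ we consider formal sums $Q=\sum_Pq_PP$ over finitely supported Pauli strings. Multiplication by local operators and the action of $L$ are defined coefficient by coefficient. The Schmidt rank across $I$ is the rank of the matrix $(q_{P\otimes P'})$, with $P$ inside $I$ and $P'$ outside.

**Theorem 5.** *Let $H$ satisfy (3) on $\mathbb Z$, with $\inf_xg_x>0$. Let $Q$ have finite rank, and suppose that*

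$$
\sum_{P:\ y\in\operatorname{supp}P}|q_P|^2<\infty\qquad\text{for every site }y. \tag{6}
$$

*If $LQ=\omega Q$ for some $\omega\in\mathbb C$, then $Q=c_01+c_1H$.*

This covers every first degree operator of Ref. [1], with any unit cell or wavevector. In the gauge of Appendix A of that paper, and after dropping a constant per site, the identity component of the tensor is $W_0=\operatorname{diag}(1,A_0,1)$. The coefficient of a string $\sigma^{\alpha_1}\cdots\sigma^{\alpha_n}$ is then the upper right entry of $W_{\alpha_1}\cdots W_{\alpha_n}$, so the rank is finite. The first degree condition makes the total weight of the strings of length $n$ decay exponentially, which gives (6).

A state $\rho$ of the infinite chain defines the formal sum $\sum_P\rho(P)P$. This sum has finite rank whenever $\rho$ is finitely correlated [14].

**Theorem 6.** *For $H$ as in Theorem 5, the only stationary state of finite rank is the infinite-temperature state.*

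## IV. Liouville Modules

Canonical forms are awkward for MPOs that are neither injective nor uniform. We instead study the space of all local modifications of an MPO. Its composition factors play the role of injective blocks.

In Sections IV–VI and the Appendices, the scalars may be any field $\mathbb K\supset\mathbb C$. The couplings are nonzero elements of $\mathbb K$, with $g_x+g_y\ne0$ and $h_x+h_y\ne0$ for all $x,y$. This generality is needed in Section VII.

A **module** will mean an $\mathcal A$-bimodule. Write $\mathcal M$ for the algebra of maps $v\mapsto\sum_ia_ivb_i$ with $a_i,b_i\in\mathcal A$, and $\mathcal M_I$ for those supported in $I$. For finite $I$, this is a full matrix algebra of size $4^{|I|}$. Hence

$$
\dim\mathcal M_Iv=4^{|I|}\operatorname{rk}_I(v)
$$

for an integer $\operatorname{rk}_I(v)$. When $v$ is an operator, this integer is its Schmidt rank. So Definition 2 extends to vectors in any module.

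**Lemma 7.** *Let $v\ne0$ have rank at most $D$.*

1. *Every vector in $\mathcal Mv$ has finite rank, and $\mathcal Mv$ has length at most $D$.*
2. *Let $I$ lie to the right of $x$. If $\mathcal M_{\le x}v$ is stable under left multiplication by $\mathcal A_I$, or under right multiplication by $\mathcal A_I$, then $2^{|I|}\le D$.*

*Proof.* Rank is subadditive and is unchanged by multiplication with Pauli strings. A strictly increasing finite chain of submodules of $\mathcal Mv$ stays strictly increasing when intersected with $\mathcal M_Iv$, for $I$ large. Each step adds at least $4^{|I|}$ to the dimension, which proves part 1.

The same argument shows that $\mathcal M_{\le x}v$ has length at most $D$ over $\mathcal M_{\le x}$. In part 2, the diagonal matrix units of $\mathcal A_I$ split it into $2^{|I|}$ isomorphic summands. ∎

**Definition 8.** A **Liouville module** is a module generated by finitely many vectors of finite rank, together with a linear map $L$ satisfying

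$$
L(avb)=(La)vb+a(Lv)b+av(Lb). \tag{7}
$$

If $Q$ has finite rank and $LQ=\omega Q$, then $\mathcal MQ$ is a Liouville module. By Lemma 7, Liouville modules have finite length. Their $L$-invariant submodules, and the quotients by these, are again Liouville modules.

A simple submodule need not be $L$-invariant, but this can be repaired. The argument is a variant of the one showing that derivations preserve minimal primes in characteristic zero [15].

**Lemma 9.** *Every simple submodule $\mathcal U$ of a Liouville module admits a map satisfying (7).*

*Proof.* For $u\in\mathcal M$, Eq. (7) reads $L(uv)=uLv+\delta(u)v$, where $\delta$ is a derivation of $\mathcal M$. It follows that $\mathcal U_r=\mathcal U+L\mathcal U+\dots+L^r\mathcal U$ is a submodule, and that $L^r$ induces a surjective module map $\mathcal U\to\mathcal U_r/\mathcal U_{r-1}$. Here $\mathcal U_{-1}=0$.

Take the least $r\ge0$ with $\mathcal U_{r+1}=\mathcal U_r$. The induced map is then an isomorphism, so we can define $L'v\in\mathcal U$ by

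$$
L^{r+1}v\equiv(r+1)L^rL'v\pmod{\mathcal U_{r-1}} .
$$

Since $L^{r+1}(uv)\equiv uL^{r+1}v+(r+1)\delta(u)L^rv$, we get $L'(uv)=uL'v+\delta(u)v$. ∎

By Lemma 1, it will be enough to understand a module near $+\infty$. A statement holds for **far-right** $a$ if it holds for all $a\in\mathcal A_{\ge x}$, for some $x$ that may depend on the vectors involved. Set

$$
\partial^k_av=va-\tau^k(a)v .
$$

**Definition 10.** A vector $v$ has **type $k$** if $\partial^k_av=0$ for far-right $a$. A module has type $k$ if all its vectors do. The integer $k$ is a **period** if $L\tau^ka=\tau^kLa$ for far-right $a$.

Thus a vector of type $k$ looks like $T^k$ near $+\infty$. The vectors of type $k$ form a submodule. We have

$$
\partial^k_{ab}v=(\partial^k_av)b+\tau^k(a)\,\partial^k_bv,\qquad
L\partial^k_av=\partial^k_{La}v+\partial^k_aLv, \tag{8}
$$

where the second identity holds for periods $k$ and far-right $a$.

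**Lemma 11.** *If $v\ne0$ has type $k$, then $av\ne0$ for all nonzero far-right $a$. In particular, $v$ has no other type.*

*Proof.* For large $x$, the set $\{a\in\mathcal A_{\ge x}:av=0\}$ is a proper two-sided ideal of a simple algebra. A second type $l$ would give $(X_{y+k}-X_{y+l})v=0$ for large $y$. ∎

## V. Simple Modules Are Translations

This section makes the argument of Section II precise.

**Proposition 12.** *Let $\mathcal U$ be a Liouville module that is simple as a module. Then $\mathcal U$ has type $k$ for some period $k$.*

Fix $v\ne0$ in $\mathcal U$, of rank $D$. The spaces

$$
F_{m,n}=\operatorname{span}\,\mathcal B_m\,v\,\mathcal B_n
$$

exhaust $\mathcal U$. We only use indices large enough that $Lv\in F_{m,n}$. Then $LF_{m,n}\subset F_{m+1,n+1}$. For $f\in F_{m,n}$, Eq. (5) gives, modulo $F_{m+1,n+1}$,

$$
L(e_{m+1}f)\equiv2\lambda_{m+2}e_{m+2}e_{m+1}f,\qquad
L(fe_{n+1})\equiv-2\lambda_{n+2}fe_{n+1}e_{n+2}. \tag{9}
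$$

The relations at the front form the space

$$
\Gamma_{m,n}=\{(f,f')\in F_{m,n}^2:\ e_{m+1}f-f'e_{n+1}\in F_{m,n}\}.
$$

Applying $L$ and using (9), we obtain an injective **propagation map**

$$
\pi:\Gamma_{m,n}\to\Gamma_{m+1,n+1},\qquad
\pi(f,f')=(\lambda_{m+2}\,e_{m+1}f,\ -\lambda_{n+2}\,f'e_{n+1}).
$$

Up to a nonzero scalar in each component,

$$
\pi^r(f,f')=(U_rf,\ f'U'_r),\qquad U_r=e_{m+r}\cdots e_{m+1},\quad U'_r=e_{n+1}\cdots e_{n+r}. \tag{10}
$$

### A. Aligning the two fronts

For a translation, the fronts on the two sides of $v$ match only at one offset $s=m-n$. We first locate this offset.

Call $s$ **left-degenerate** if some $\Gamma_{n+s,n}$ contains a nonzero pair $(f,0)$. Call it **right-degenerate** if some $\Gamma_{n+s,n}$ contains a nonzero pair $(0,f')$.

Suppose $(f,0)\in\Gamma_{m,n}$ with $f\ne0$. By (10), $e_{m+r+1}U_rf\in F_{m+r,n+r}$. The Pauli string $U_r$ lies in $\mathcal B_{m+r}$ and can be removed. By simplicity, $uf=v$ for some $u\in\mathcal M$. For large $r$, this $u$ preserves $F_{m+r,n+r}$ and commutes with multiplication by $e_{m+r+1}$. Hence $e_{m+r+1}v\in F_{m+r,n+r}$.

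Together with the mirror argument, this shows

$$
\begin{aligned}
s\text{ is left-degenerate}&\iff F_{n+s+1,n}=F_{n+s,n}\ \text{ for all large }n,\\
s\text{ is right-degenerate}&\iff F_{n+s,n+1}=F_{n+s,n}\ \text{ for all large }n.
\end{aligned}
$$

If $s$ is left-degenerate, then so is $s-1$, since $F_{m,n}\subset F_{m,n+1}$. A positive left-degenerate $s$ therefore gives $F_{n+s,n}=F_{n,n}=\mathcal M_{\le x}v$ for large $n=2x-1$. Lemma 7 then gives $2^{\lfloor s/2\rfloor}\le D$. So the left-degenerate offsets are bounded above. Likewise the right-degenerate offsets are bounded below.

It cannot happen that $s-1$ is left-degenerate and $s$ is right-degenerate. Otherwise $F_{n+s-1,n}=F_{n+s,n}=F_{n+s,n+1}$ for all large $n$. This would give $\mathcal U=\mathcal M_{\le x}v$ for some $x$, contradicting Lemma 7.

Hence some offset is degenerate on neither side. Take one more than the largest left-degenerate offset, or a very negative offset if none is left-degenerate. Fix this $s$, and write $m=n+s$ and $\Gamma_n=\Gamma_{m,n}$. We have arranged that

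$$
(f,f')\in\Gamma_n\quad\Longrightarrow\quad(f=0\iff f'=0). \tag{11}
$$

### B. Existence of a relation

We claim that $\Gamma_n\ne0$ for all large $n$. If not, all $\Gamma_n$ vanish, because $\pi$ is injective. Consider then an identity

$$
f_0+e_{m+1}f_1+f_2e_{n+1}+e_{m+1}f_3e_{n+1}=0,\qquad f_i\in F_{m,n}.
$$

Applying $L$ as in (9) shows that

$$
\big(\lambda_{m+2}e_{m+1}(f_1+f_3e_{n+1}),\ \lambda_{n+2}(f_2+e_{m+1}f_3)e_{n+1}\big)\in\Gamma_{n+1}=0 .
$$

The second component gives $(f_3,0)\in\Gamma_n$, so $f_3=0$. Then all the $f_i$ vanish.

By induction on $r$, we obtain $4^r$ linearly independent vectors $\mu v\mu'$. Here $\mu$ runs over the ordered monomials in $e_{m+1},\dots,e_{m+r}$, and $\mu'$ over those in $e_{n+1},\dots,e_{n+r}$. These vectors lie in $\mathcal M_Iv$ for an interval of at most $(r+|s|)/2+2$ sites. Hence $4^r\le D\,2^{r+|s|+4}$, which is false for large $r$.

### C. The hidden spin flip

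Fix a nonzero pair $(f,f')\in\Gamma_n$. By (11), both components are nonzero. Any fixed $u\in\mathcal M$, applied to both components, preserves $\Gamma_{n+r}$ for large $r$. So (10) and (11) give

$$
u(U_rf)=0\iff u(f'U'_r)=0\qquad(r\text{ large}). \tag{12}
$$

For $a\in\mathcal A$, the operator $\alpha(a)=U_raU_r^{-1}$ is independent of large $r$. This defines an involutive automorphism $\alpha$. Define $\alpha'$ from $U'_r$ in the same way. Then (12) says that

$$
\sum_ia_ifb_i=0\iff\sum_i\alpha(a_i)f'\alpha'(b_i)=0 .
$$

Both $f$ and $f'$ generate $\mathcal U$. Therefore $afb\mapsto\alpha(a)f'\alpha'(b)$ extends to a linear bijection of $\mathcal U$.

Let $\vartheta$ be conjugation by $\prod_{x>0}X_x$. The factors $Z_xZ_{x+1}$ in $U_r$ and $U'_r$ telescope. So $\alpha$ and $\alpha'$ each differ from $\vartheta$ by conjugation with a finite Pauli string. Multiplying our bijection on the left and right by these strings, we get a bijection $\phi$ with

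$$
\phi(awb)=\vartheta(a)\,\phi(w)\,\vartheta(b)\qquad(w\in\mathcal U).
$$

Now $\phi^{-1}L\phi$ obeys the Leibniz rule for $\vartheta(H)$, and $H-\vartheta(H)=2\sum_{x>0}h_xZ_x+2J_0Z_0Z_1$. Therefore the map

$$
K=\tfrac12(L-\phi^{-1}L\phi)-J_0[Z_0Z_1,\cdot\,]
$$

on $\mathcal U$ obeys the Leibniz rule for the derivation $Ka=\sum_{x>0}h_x[Z_x,a]$. In other words, the longitudinal field acts on $\mathcal U$ by itself.

### D. End of the proof

Put $\zeta_{2x-1}=h_xZ_x$ and $\zeta_{2x}=0$. Then $\zeta_j\in\mathcal B_{j-1}$, and $Ke_j=2\zeta_je_j=-2e_j\zeta_j$ for $j>0$.

From now on take $m,n>0$ so large that $Kv\in F_{m,n}$. Then $K$ preserves $F_{m,n}$. Applying $K$ to the condition defining $\Gamma_n$ shows that $\Gamma_n$ is stable under

$$
\kappa(f,f')=(Kf-2\zeta_{m+1}f,\ Kf'+2f'\zeta_{n+1}).
$$

Let $(p,p')=\pi(f,f')$. A direct computation gives $\pi\kappa(f,f')=(Kp,Kp')$. Subtracting $\kappa(p,p')$, we find

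$$
(\zeta_{m+2}\,p,\ -p'\zeta_{n+2})\in\Gamma_{n+1}.
$$

On the other hand, multiplying the condition for $(p,p')$ on the right by $\zeta_{n+2}$ gives

$$
(p\,\zeta_{n+2},\ -p'\zeta_{n+2})\in\Gamma_{n+1}.
$$

By (11), $\zeta_{m+2}\,p=p\,\zeta_{n+2}$.

Apply this to all the pairs (10) obtained from one nonzero $(f,f')$. Since $\zeta_{m+r+1}$ commutes with $U_r$, we get

$$
\zeta_{j+s}f=f\zeta_j\qquad\text{for all large }j .
$$

If $s$ were odd, an even $j$ would give $f=0$. So $s=2k$. As $\mathcal U=\mathcal Mf$, every $w\in\mathcal U$ satisfies

$$
h_{x+k}Z_{x+k}\,w=h_x\,wZ_x\qquad\text{for large }x.
$$

Using this twice gives $h_{x+k}^2=h_x^2$, so $h_{x+k}=h_x$. Now apply $L$, noting that $Lw$ satisfies the same relation. This gives $g_{x+k}Y_{x+k}w=g_xwY_x$, and so $g_{x+k}=g_x$.

Thus $\mathcal U$ has type $k$. One more application of $L$ gives $(L\tau^ka-\tau^kLa)w=0$ for far-right $a$. By Lemma 11, $k$ is a period. This proves Proposition 12. ∎

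## VI. The Jordan Structure

By Lemma 9 and Proposition 12, every nonzero Liouville module contains a nonzero vector whose type is a period. We must now see how such blocks can be coupled. Two lemmas settle this. They are proved in Appendices A and B.

In both, $\mathcal W$ is a Liouville module and $\mathcal W'$ is an invariant submodule. We assume that $\mathcal W'$ has type $l$ and $\mathcal W/\mathcal W'$ has type $k$, where $k$ and $l$ are periods.

**Lemma 13.** *If $k\ne l$, every $v\in\mathcal W$ is the sum of a vector in $\mathcal W'$ and a vector of type $k$.*

**Lemma 14.** *If $k=l$, then for every $v\in\mathcal W$ there is a unique $c\in\mathcal W'$ with $\partial^k_av=c\,(La)$ for far-right $a$.*

Intuitively, the first lemma excludes conserved sums of domain walls between different translations. The second says that energy is the only density that can couple two equal blocks.

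For a Liouville module $\mathcal V$ and a period $k$, define the **layers** by $\mathcal V^k_{-1}=0$ and

$$
\mathcal V^k_n=\{v:\ \partial^k_av\in\mathcal V^k_{n-1}\text{ for far-right }a\},\qquad\mathcal V^k=\bigcup_n\mathcal V^k_n .
$$

By (8), these are invariant submodules. The index $n$ plays the role of the degree in Ref. [1].

**Proposition 15.** *Let $\mathcal V$ be a Liouville module.*

1. *$\mathcal V=\bigoplus_k\mathcal V^k$, where $k$ runs over the periods.*
2. *There is a module map $\theta_n:\mathcal V^k_n\to\mathcal V^k_0$ with kernel $\mathcal V^k_{n-1}$, which commutes with $L$ and satisfies*

$$
\partial^k_{a_n}\cdots\partial^k_{a_1}v=(\theta_nv)\,(La_1)\cdots(La_n). \tag{13}
$$

*Here each $a_i$ is far right, by an amount depending on $v,a_1,\dots,a_{i-1}$.*

*Proof.* Every simple subquotient of $\mathcal V^k$ has type $k$. So the sum in part 1 is direct, by Lemma 11. We show by induction on the length that it is all of $\mathcal V$.

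Choose a period $l$ with $\mathcal V^l_0\ne0$. The claim holds for $\bar{\mathcal V}=\mathcal V/\mathcal V^l_0$, and the preimage of $\bar{\mathcal V}^l$ is $\mathcal V^l$. For $k\ne l$, let $\mathcal W_n$ be the preimage of $\bar{\mathcal V}^k_n$. It suffices to show that $\mathcal W_n=\mathcal V^l_0+\mathcal V^k_n$.

This is trivial for $n=-1$. If it holds for $n-1$, then $\mathcal W_{n-1}/\mathcal V^k_{n-1}$ has type $l$, while $\mathcal W_n/\mathcal W_{n-1}$ has type $k$. Lemma 13, applied to $\mathcal W_n/\mathcal V^k_{n-1}$, gives the claim for $n$.

For part 2, let $\theta_0$ be the identity. For $n\ge1$ and $v\in\mathcal V^k_n$, apply Lemma 14 to $\mathcal V^k_n/\mathcal V^k_{n-2}$. It gives $v_1\in\mathcal V^k_{n-1}$, unique modulo $\mathcal V^k_{n-2}$, with

$$
\partial^k_av\equiv v_1(La)\pmod{\mathcal V^k_{n-2}} .
$$

Set $\theta_nv=\theta_{n-1}v_1$. Uniqueness and (8) show that $\theta_n$ is a module map commuting with $L$. We have $v_1\in\mathcal V^k_{n-2}$ exactly when $v\in\mathcal V^k_{n-1}$, which identifies the kernel. Finally, (13) follows by applying the case $n-1$ to $\partial^k_{a_1}v$. ∎

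Since $LZ_x$ is invertible, (13) determines $\theta_nv$ and shows that $\theta_nv\in\mathcal Mv$.

## VII. Finite Chains

We pass to finite chains by compactness. The next lemma turns information on two sites into a global statement.

**Lemma 16.** *Let $H$ satisfy (3) on a ring or open chain of $N\ge3$ sites. Let $z\ne0$ satisfy $[H,z]=\omega z$. Suppose $za=\tau^k(a)z$ for all $a$ supported on some pair of adjacent sites. Then $\omega=0$ and $z$ is a multiple of $T^k$.*

*Proof.* If $za=bz$, then $z(La)=(Lb)z$. So the operators $a$ for which such a $b$ exists form an invariant subalgebra, which is the whole algebra by Lemma 1. The left ideal generated by $z$ is therefore two-sided, and $z$ is invertible. Taking the trace of $zHz^{-1}=H-\omega$ gives $\omega=0$. If $k\equiv0\pmod N$, Lemma 1 applied to the commutant of $z$ finishes the proof.

Otherwise, consider $\gamma(a)=zaz^{-1}$, which commutes with $L$. Suppose $\gamma$ sends each Pauli matrix on sites $y-1$ and $y$ to its translate by $k$, up to sign. Apply $\gamma$ to the first identity in (4). The operator $\gamma(Z_{y+1})$ is traceless and commutes with everything on site $y+k-1$. Hence

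$$
J_y\,\gamma(Z_{y+1})=\pm J_{y+k}\,Z_{y+k+1}.
$$

If both couplings are nonzero, then $\gamma(Z_{y+1})=\pm Z_{y+k+1}$. The second identity in (4) gives the same for $Y_{y+1}$, and we can advance by one site.

On an open chain we eventually reach a $y$ at which exactly one of the two couplings vanishes, which is a contradiction. On a ring we reach every site. Then $\gamma(H)=H$ and $g_x,h_x>0$ force all signs to be positive, so $\gamma=\tau^k$. ∎

*Proof of Theorem 3.* Suppose there are counterexamples $(H_N,Q_N,\omega_N)$ for infinitely many $N$, with $D$ fixed. Label the sites so that $0$ is in the middle of each chain.

Fix a nonprincipal ultrafilter on these values of $N$. Let $\mathbb K$ be the ultrapower of $\mathbb C$, and let $\mathcal E$ be the ultraproduct of the $N$-site operator algebras. Their elements are sequences, identified when they agree on a set in the ultrafilter. By Łoś's theorem [16], a first-order statement holds in the ultraproduct exactly when it holds on such a set.

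Thus $\mathbb K$ is a field, and the couplings meet the conditions of Section IV. The algebra $\mathcal E$ contains $\mathcal A$ over $\mathbb K$, as well as elements $H$, $T$ and $Q\ne0$. The map $L=[H,\cdot\,]$ obeys (7). Also $LQ=\omega Q$, and $Q$ has rank at most $D$.

Apply Proposition 15 to $\mathcal V=\mathcal MQ$, and write $Q=\sum_kQ^k$. Each component satisfies $LQ^k=\omega Q^k$. Fix $k$ with $Q^k\ne0$, and take the least $n$ with $Q^k\in\mathcal V^k_n$. The layers increase strictly up to this one, so $n<D$ by Lemma 7.

The vector $z=\theta_nQ^k$ is nonzero, has type $k$, and satisfies $Lz=\omega z$. Lemma 16, applied to the terms of a sequence representing $z$, gives

$$
\omega=0,\qquad z=c\,T^k,\qquad[T^k,H]=0 .
$$

Since $z\in\mathcal M_IQ$ for a long interval $I$, we also have $4^{|k|}=\operatorname{rk}_I(T^k)\le D$.

The elements $T^kH^j$ with $j\le n$ are conserved and have finite rank. Adjoin them to $\mathcal V$, which gives a larger Liouville module. The identity

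$$
\partial^k_a(T^kH^j)=\sum_{i=1}^j\binom ji\,\tau^k(L^ia)\,T^kH^{j-i}
$$

shows by induction that $T^kH^j$ lies in layer $j$, with $\theta_j(T^kH^j)=j!\,T^k$. So $Q^k-cT^kH^n/n!$ is conserved and lies in layer $n-1$. Repeating the step gives $Q^k=\sum_{j\le n}c_{kj}T^kH^j$.

The conclusion of the theorem therefore holds in $\mathcal E$. It involves finitely many terms, so it holds for all $N$ in a set of the ultrafilter. This is a contradiction. ∎

*Proof of Theorem 4.* Given such eigenvectors $\psi_N$ for infinitely many $N$, form the ultraproduct $Q$ of the projectors $|\psi_N\rangle\langle\psi_N|$. It is conserved and has rank at most $D^2$. So some nonzero vector $uQ$, with $u\in\mathcal M$, has a type.

Take a far-right interval $I$ with $2^{|I|}>D$. The reduced states on $I$ are singular, so $aQ=0$ for some nonzero $a\in\mathcal A_I$. Then $a(uQ)=0$, contradicting Lemma 11. ∎

## VIII. Infinite Chains

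Here $\mathbb K=\mathbb C$, and $\mathcal V=\mathcal MQ$ consists of formal sums. We use the following observation twice. If a formal sum $z$ has type $0$ and $Lz=\omega z$, then its commutant in $\mathcal A$ is $L$-invariant. By Lemma 1, $z$ is a multiple of the identity.

### A. Quasi-local charges

*Proof of Theorem 5.* Assume $Q\ne0$. Every vector in $\mathcal V$ satisfies (6) at all far-right sites.

Let $z\in\mathcal V$ have type $k\ne0$, and let $P$ be a string. For large $y$ and all much larger $y'$, the strings $P$ and $PX_yX_{y+k}X_{y'}X_{y'+k}$ have the same coefficient in $z$. Condition (6) at $y$ forces this coefficient to vanish. So $z=0$, and $\mathcal V=\mathcal V^0$.

Take the least $n$ with $Q\in\mathcal V^0_n$. By the observation, $\theta_nQ=c1$ with $c\ne0$. Hence $\omega=0$.

Suppose $n\ge2$. Taking $a_i=Z_{x_i}$ in (13) shows that $X_{x_1}\cdots X_{x_n}$ has coefficient $c\,g_{x_1}\cdots g_{x_n}$ in $Q$. This holds for fixed $x_1,\dots,x_{n-1}$ and all large $x_n$, which violates (6).

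If $n=0$, then $Q=c1$. If $n=1$, then $Q-cH$ is conserved and has type $0$, so it is a multiple of the identity. ∎

### B. Stationary states

*Proof of Theorem 6.* Let $Q=\sum_P\rho(P)P$. Stationarity gives $LQ=0$. Write $\operatorname{tr}$ for the coefficient of the identity. For every $v\in\mathcal V$, the functional $a\mapsto\operatorname{tr}(va)$ is bounded in operator norm, because $\rho$ is.

Let $z\in\mathcal V$ have type $k\ne0$, and let $S_y=\frac12\sum_{\alpha=0}^3\sigma^\alpha_y\sigma^\alpha_{y+k}$ be the swap. For $b\in\mathcal A$ and large $y$, the type relation gives $\operatorname{tr}(zbS_y)=2\operatorname{tr}(zb)$. Iterating contradicts boundedness unless $z=0$. So $\mathcal V=\mathcal V^0$, and as before $\theta_nQ=c1$ with $c\ne0$.

If $n\ge1$, Eq. (13) provides $v\in\mathcal V$ with $[v,a]=c\,La$ for far-right $a$. Then $\operatorname{tr}(va)=c\operatorname{tr}(Ha)+\operatorname{tr}(v)\operatorname{tr}(a)$ for far-right $a$. Take the unitary $a=\prod_{x\in I}e^{iX_x/\sqrt r}$, with $|I|=r$. It has

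$$
|\operatorname{tr}(Ha)|=\sin(r^{-1/2})\cos^{r-1}(r^{-1/2})\sum_{x\in I}g_x\longrightarrow\infty ,
$$

contradicting boundedness. So $n=0$ and $Q=1$. ∎

## IX. Conclusions

For the mixed-field Ising chain, the exactly conserved MPOs of fixed bond dimension on long chains are the evident ones. Within the first degree operators of Ref. [1], energy is the only charge. This supports, within that class, the usual assumption behind hydrodynamic calculations for this model. The algebra of operators entered directly: left and right multiplication produce two fronts, and their agreement forces a symmetry that the Hamiltonian lacks.

The results have three limitations. First, the compactness argument gives no estimate for $N_0(D)$. Second, they concern exact conservation at finite bond dimension, and do not prove thermalization. They hold even at strong disorder, so any localized integrals of motion there must have infinite bond dimension. Third, we used that the front of (1) is a single Pauli string. For chains such as XYZ in a field, the front is itself a nontrivial MPO, and the corresponding classification is not addressed here.

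## Appendix A: Proofs for Domain Walls

This Appendix proves Lemma 13, beginning with a range bound that is also used in Appendix B.

We may assume $l\ge k$. Otherwise, pass to the module structure $a\cdot v\cdot b=b^Tva^T$, with $-L$ in place of $L$. This is again a Liouville module, since $H^T=H$, and all types change sign.

Write $\partial=\partial^k$ and $\partial'=\partial^l$. For $a\in\mathcal B_j$ and $b\in\mathcal C_{j+2}$, the multiplications making up $\partial_a$ commute with those making up $\partial'_b$. For $d\ge2$, say that $\mathcal W$ has **range $d$** if for each $v\in\mathcal W$ there is an $x$ such that

$$
\partial'_b\partial_av=0\qquad\text{for all }j,\quad a\in\mathcal B_j\cap\mathcal A_{\ge x},\quad b\in\mathcal C_{j+d}. \tag{A1}
$$

By the product rule (8), it suffices to check (A1) on generators of the two algebras.

**Lemma 17.** *$\mathcal W$ has range $d$ for some $d$. This also holds when $k=l$.*

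*Proof.* Choose finitely many generators $v_i$, and write $Lv_i=\sum_{i'}u_{ii'}v_{i'}$ with $u_{ii'}\in\mathcal M$. Take $x$ so large that, for operators in $\mathcal A_{\ge x}$, Eq. (8) holds, $\partial_av_i\in\mathcal W'$, and both $\partial$ and $\partial'$ commute with every $u_{ii'}$. It suffices to prove (A1) for the $v_i$.

The algebra $\mathcal B_j\cap\mathcal A_{\ge x}$ is finite-dimensional, and is trivial for $j<2x-2$. Since $\mathcal W'$ has type $l$, some $d\ge3$ therefore works for all $j\le2x$.

Suppose (A1) holds for all $v_i$ at some $j\ge2x$, and let $b\in\mathcal C_{j+d+1}$. Applying $L$ to $\partial'_b\partial_{e_j}v_i=0$ gives

$$
\partial'_{Lb}\partial_{e_j}v_i+\partial'_b\partial_{Le_j}v_i+\partial'_b\partial_{e_j}Lv_i=0 .
$$

The outer terms vanish by hypothesis. By (5) and (8), the middle term is $2\lambda_{j+1}(\partial'_b\partial_{e_{j+1}}v_i)e_j$. So (A1) holds at $j+1$. ∎

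*Proof of Lemma 13.* Now $l>k$. Suppose $\mathcal W$ has range $d\ge2$. Fix $v$, and for large $j$ put

$$
t_j=\partial'_{e_{j+d-1}}\partial_{e_j}v\in\mathcal W'.
$$

Apply $L$ to $\partial'_{e_{j+d}}\partial_{e_j}v=0$, and use (5), (8) and (A1) for $v$ and $Lv$. The result is

$$
\lambda_{j+d-1}\,t_j\,e_{j+d}+\lambda_{j+1}\,t_{j+1}\,e_j=0. \tag{A2}
$$

This uses that $\tau^k(e_{j+1})$ commutes with $\tau^l(e_{j+d})$, which is true even for $d=2$ because $l>k$.

*Reduction to $d=2$.* Let $d\ge3$. Fix a large $j$ and then a large $y$. For large $r$, the maps $\partial_{X_y}$, $\partial_{e_{j+r}}$ and $\partial'_{e_{j+r+d-1}}$ commute. So (A1) gives $\partial_{X_y}t_{j+r}=0$.

By (A2), $t_{j+r}$ is a nonzero multiple of $t_jP$ for a Pauli string $P$. Hence $t_jX_y=\pm X_{y+k}t_j$. But $t_j$ has type $l$, so $(X_{y+l}\mp X_{y+k})t_j=0$. By Lemma 11, $t_j=0$.

The pair $(e_j,e_{j+d-1})$ is the only new pair of generators needed for range $d-1$. After increasing $x$, we conclude that $\mathcal W$ has range $d-1$.

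*The case $d=2$.* Now (A2) says that

$$
v'=\tfrac12\,t_j\,e_{j+1}e_j\in\mathcal W'
$$

is independent of large $j$. As $v'$ has type $l$, for large $j$ we have

$$
\partial'_{e_{j+1}}\partial_{e_j}v'=v'[e_j,e_{j+1}]=t_j .
$$

Replace $v$ by $v-v'$. Then $t_j=0$ for large $j$, so $q=\partial_{e_j}v$ satisfies

$$
qe_{j+1}=\tau^l(e_{j+1})\,q,\qquad qe_j=-\tau^k(e_j)\,q .
$$

The second identity follows from $e_j^2=1$. The two operators acting on the left commute, while $e_j$ and $e_{j+1}$ anticommute. Hence $q=0$.

Finally, let $q=\partial_{Z_x}v\in\mathcal W'$ with $x$ large. We have just shown that $\partial_{X_y}v=0$ for large $y$, so $\partial_{X_y}q=0$ too. Thus $(X_{y+l}-X_{y+k})q=0$, and $q=0$ by Lemma 11. Therefore $v$ has type $k$. ∎

## Appendix B: Proofs for Local Densities

This Appendix proves Lemma 14. We first extract a local density from each vector. We then follow the two-step strategy of Refs. [2, 3], which fixes the longest terms and finds an obstruction at the next order. We give full details because our coefficients lie in a module, and our densities are not assumed to be conserved.

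Uniqueness of $c$ holds because $LZ_x$ is invertible. Only far-right operators will appear, and $k$ is a period. So we may relabel the left action by $\tau^k$ and write $\partial^k_av=[v,a]$.

### 1. The density of a vector

Fix $v$. Take $d$ and $x$ as in (A1), with $[v,a]\in\mathcal W'$ for all $a\in\mathcal A_{\ge x}$. For $I=[x,y]$, there is a unique expansion $v=\sum_Pc_P^IP$ over the strings in $I$, with coefficients that commute with $\mathcal A_I$.

Let $P\ne1$ have leftmost site $y'$, and let $a$ be a Pauli matrix at $y'$ that anticommutes with $P$. Then $2c^I_P$ is the coefficient of $Pa$ in $[v,a]$, so $c^I_P\in\mathcal M_I[v,a]\subset\mathcal W'$.

By (A1), $[v,a]$ commutes with $\mathcal A_{\ge y'+d}$. So $c^I_P=0$ if $P$ reaches site $y'+d$. Also, for $y\ge y'+d$, the coefficient $c^I_P$ commutes with all of $\mathcal A_{\ge x}$ and is independent of $y$. Call it $c_P$.

We obtain a formal sum $q(v)=\sum_{P\ne1}c_PP$ of strings of bounded length, the **density** of $v$, with

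$$
[v,a]=\sum_Pc_P[P,a]\qquad(a\in\mathcal A_{\ge x}).
$$

This identity determines the coefficients of far-right strings, and from now on we consider only those. From $[Lv,a]=L[v,a]-[v,La]$ we get

$$
q(Lv)=\sum_P\big((Lc_P)\,P+c_P\,LP\big). \tag{B1}
$$

We must show that $q(v)=cH$ for some $c\in\mathcal W'$.

### 2. The longest strings

For a string $P$, let $\nu(P)$ be the set of $j$ for which $e_j$ anticommutes with $P$. Multiplication of strings corresponds to symmetric difference, and $\nu(P)$ is empty only for $P\propto1$. We have $\nu(e_j)=\{j-1,j+1\}$ and $\nu(Z_x)=\{2x-1\}$. Call $\ell=\min\nu(P)$ and $r=\max\nu(P)$ the **ends** of $P$, and $r-\ell$ its **span**.

Products of consecutive $e_{2x}$ telescope, which has two consequences. First, $\nu(P)$ has an even number of even elements. So span $1$ is impossible, and span $0$ means $P=Z_x$. Second, if $Z_x$ anticommutes with $P$, then $\nu(P)$ has even elements on both sides of $2x-1$. So the longitudinal field never changes the ends.

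For $P$ of span at least $2$, the only strings in $LP$ of larger span are therefore $e_rP$ and $e_\ell P$. Their ends are $(\ell,r+1)$ and $(\ell-1,r)$. The string $LZ_x$ has span $2$.

Put $E_{i,j}=(\lambda_ie_i)\cdots(\lambda_je_j)$, which has ends $(i-1,j+1)$. Then

$$
[\lambda_{i-1}e_{i-1},E_{i,j}]=2E_{i-1,j},\qquad[\lambda_{j+1}e_{j+1},E_{i,j}]=-2E_{i,j+1}. \tag{B2}
$$

By Lemma 17, there is a $w\ge2$ that bounds the spans of the far-right strings in $q(v)$, for every $v\in\mathcal W$. We claim that the part of $q(v)$ of span $w$ is

$$
c\sum_iE_{i,i+w-2} \tag{B3}
$$

for some $c\in\mathcal W'$.

Let $P$ occur in $q(v)$, with ends $(\ell,r)$ and span $w$. The string $e_rP$ has span $w+1$, so it must cancel in (B1). Its only other possible source is $e_{\ell+1}e_rP$. That string must therefore occur in $q(v)$, with ends $(\ell+1,r+1)$.

Iterating $n>w$ times, we find that

$$
P\,E_{\ell+1,r-1}\,E_{\ell+n+1,r+n-1}
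$$

has ends $(\ell+n,r+n)$. The set $\nu(PE_{\ell+1,r-1})$ lies in $[\ell,r]$, so it must be empty. Thus $P\propto E_{\ell+1,r-1}$. By (B2), cancellation also forces consecutive coefficients to be equal. This proves (B3).

### 3. The obstruction

Suppose $w\ge3$. Take a large $x$, put $m=2x-1$, and consider the $w-1$ strings

$$
R_i=Z_xE_{i,i+w-2},\qquad m-w+2\le i\le m .
$$

They have span $w$. The set $\nu(R_i)$ has odd size, so $R_i$ is not a product of $e$'s. By (B3), applied to $v$ and to $Lv$, it occurs in neither $q(v)$ nor $q(Lv)$.

We now compute its coefficient from (B1). The strings (B3) contribute $2h_xc$, through the longitudinal field. The only other possible sources are $Z_xE_{i,i+w-3}$ and $Z_xE_{i+1,i+w-2}$, extended at one end as in (B2). Such an extension fails exactly when the new factor is $e_m$, because $e_m$ also anticommutes with $Z_x$.

Let $\beta_i$ be the coefficient of $Z_xE_{i,i+w-3}$ in $q(v)$, for $m-w+3\le i\le m$. Set $\beta_{m-w+2}=\beta_{m+1}=0$. We obtain

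$$
h_xc+\beta_{i+1}-\beta_i=0\qquad(m-w+2\le i\le m).
$$

Summing gives $(w-1)h_xc=0$, so $c=0$. This holds for every $v$, so we may lower $w$ by one. Repeating, we reach $w=2$.

Then $q(v)=c\sum_j\lambda_je_j+\sum_xa_xZ_x$, with $c,a_x\in\mathcal W'$. By (4), the coefficient of $Y_x$ in $q(Lv)$ is $2ig_x(h_xc-a_x)$. The string $Y_x$ has span $2$ and is not one of the $e_j$, so (B3) for $Lv$ makes this coefficient vanish. Hence $q(v)=cH$, and $[v,a]=c\,(La)$ for far-right $a$. ∎

## References

[1] D. E. Parker, X. Cao, and M. P. Zaletel, Phys. Rev. B **102**, 035147 (2020), arXiv:1909.06341.

[2] N. Shiraishi, EPL **128**, 17002 (2019), arXiv:1803.02637.

[3] Y. Chiba, Phys. Rev. B **109**, 035123 (2024), arXiv:2307.16703.

[4] M. Yamaguchi, Y. Chiba, and N. Shiraishi, arXiv:2411.02163.

[5] A. Hokkyo, arXiv:2501.18400.

[6] T. Prosen, Phys. Rev. Lett. **106**, 217206 (2011).

[7] M. Borsi, L. Pristyák, and B. Pozsgay, Phys. Rev. Lett. **131**, 037101 (2023), arXiv:2302.07219.

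[8] S. Moudgalya and O. I. Motrunich, arXiv:2603.02326.

[9] C.-J. Lin and O. I. Motrunich, Phys. Rev. Lett. **122**, 173401 (2019).

[10] J. Garre Rubio, A. Molnár, N. Schuch, and F. Verstraete, arXiv:2603.28349.

[11] P. Fendley, S. Gehrmann, E. Vernier, and F. Verstraete, arXiv:2511.04674; V. I. Yashin, arXiv:2602.19741.

[12] X. Cao, J. Phys. A **54**, 144001 (2021).

[13] R. Hotta, K. Takeuchi, and T. Tanisaki, *D-Modules, Perverse Sheaves, and Representation Theory* (Birkhäuser, 2008).

[14] M. Fannes, B. Nachtergaele, and R. F. Werner, Commun. Math. Phys. **144**, 443 (1992).

[15] A. Seidenberg, Amer. J. Math. **89**, 22 (1967).

[16] C. C. Chang and H. J. Keisler, *Model Theory*, 3rd ed. (North-Holland, 1990), Ch. 4.
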